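\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Convergence Proof of Newton's Method for\\ Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riedl, Spiliopoulos and Sirignano proved that a wide shallow neural network (NN) trained by the regularized Newton method stays close, with explicit rates, to a deterministic linear recursion, and that this recursion converges exponentially fast to the labels. We give a short, elementary and self-contained proof of their theorem. The Newton system is never solved. Averaging it over the neurons against its own solution bounds the update of every neuron, and averaging it against the Jacobian produces the limit kernel. The result is a deterministic estimate for one training step, which is then iterated. Randomness enters only through two variances at initialization. The proof gives a slightly sharper bound under slightly weaker assumptions. It also shows that, with high probability, the loss tends to zero at any sufficiently large fixed width.
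\end{abstract}

\section{Introduction}

Under gradient descent, a suitably scaled wide NN behaves like a linear model governed by the neural tangent kernel (NTK) \cite{jacot,du,chizat}. Newton's method is less immediate, because each step is defined by a linear system whose size grows with the width and which contains an indefinite Hessian. Riedl, Spiliopoulos and Sirignano \cite{rss} identified the infinite-width limit of this method and proved convergence to it. The purpose of this paper is to give a simpler proof of their result.

The setting is that of \cite{rss}. Fix $\beta\in(1/2,1)$ and data $(x^m,y^m)_{m=1}^M\subset\R^d\times\R$. The NN and its loss are
\begin{equation}\label{eq:NN}
f^N_\theta(x)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),
\qquad
L^N(\theta)=\frac1{2M}\big|\y-f^N_\theta(\x)\big|^2,
\end{equation}
where $\theta^i=(c^i,w^i,\eta^i)\in\R^{d+2}$, $\y=(y^m)_m$ and $f^N_\theta(\x)=(f^N_\theta(x^m))_m$. The neurons $\theta_0^i$ are drawn independently from a law $\mu_0$. Given a step size $\alpha>0$ and a regularizer parameter $\gamma>0$, they are trained by
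\begin{equation}\label{eq:Newton}
\theta_{k+1}=\theta_k+\alpha z_k,
\qquad
\Big(\frac{\gamma}{N^{2\beta-1}}I+\nabla^2L^N(\theta_k)\Big)z_k=-\nabla L^N(\theta_k),
\end{equation}
with $z_k=0$ if the matrix is singular.

\paragraph{Contributions.}
We reprove the main theorem of \cite{rss}, the quantitative infinite-width limit \cite[Theorem~7]{rss}, together with the accompanying global convergence results \cite[Theorems~4 and~10]{rss}. No result of that paper is used. The argument is simpler in the following respects.
\begin{itemize}
\item \emph{No solution formula and no finite-width Newton kernel.} The original proof solves \eqref{eq:Newton} by the push-through identity. This gives a random, time-dependent kernel with two nested levels of matrix inverses, and a perturbation estimate is needed for each level. Here two averages of the Newton equations replace all of this (Lemma~\ref{lem:step}).
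\item \emph{No separate a priori analysis.} The original proof first runs an induction on three coupled sequences of constants, for the weights, the residual and the update. Here the estimate that yields the limit also yields stability, through one scalar inequality $\Delta_{k+1}\le Q\Delta_k$.
\item \emph{No external theorems.} Chebyshev's inequality at initialization replaces the matrix Bernstein inequality and the conditional expectations along the trajectory. A one-dimensional average replaces the cited theorem on linear independence of ridge functions.
\item \emph{Stronger conclusions from the same argument.} The factor $1/\delta$ in the error bound improves to $1/\sqrt\delta$, and the logarithm of $M$ disappears (Theorem~\ref{thm:main}). Moreover, the width does not have to grow with the number of steps (Corollary~\ref{cor:fixed}).
\end{itemize}

\paragraph{Organization of the paper.}
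Section~\ref{sec:main} lists the assumptions, rescales the Newton system and states the results. Section~\ref{sec:concl} discusses their scope. Appendix~\ref{app} contains the complete proofs.

\paragraph{Related works.}
We discuss the works closest to ours and indicate which ideas are taken from them.

\textit{Newton's method.} The model, the scaling of the regularizer, the limit kernel and the theorems reproved here are due to \cite{rss}. So is the observation that the regularized Hessian is a Gram matrix plus a block-diagonal matrix which is positive definite at large width, and that this keeps each neuron's update small. The same authors have since treated physics-informed NNs \cite{rss2}, again through a push-through identity and a finite-width Newton kernel. We know of no other proof of the theorem.

\textit{Lazy training and the Gauss--Newton method.} Our small parameter $\eps$ is the inverse of the output scale of Chizat, Oyallon and Bach \cite{chizat}. That a small Hessian of the network keeps the NTK almost constant is emphasized in \cite{liu}. Corollary~\ref{cor:fixed} uses the bootstrap of Du, Zhai, P\'oczos and Singh \cite{du}, in which the decay of the residual bounds the total motion of each neuron. For the regularized Gauss--Newton method, which has no indefinite term, Cayci \cite{cayci} proves linear convergence at finite width using the Woodbury identity. Testing a coercive equation with its own solution and computing a variance in Frobenius norm are both standard devices.

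\textit{Positivity of the NTK.} In \cite{rss}, strict positivity is deduced from a result of Ito \cite{ito}. That distinct inputs suffice when biases are present is known \cite{hornik,carvalho}. We include a short proof for completeness and claim no novelty for it. Its idea of sending the inner weight to infinity along a line goes back at least to Cybenko \cite{cybenko}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The average over neurons is $\avg{a_i}=\frac1N\sum_{i=1}^Na_i$. Put
\[
\eps=N^{\beta-1},
\qquad
\phi(c,w,\eta)=\frac1{\sqrt M}\big(c\,\sigma(w\cdot x^m+\eta)\big)_{m=1}^M\in\R^M,
\]
and let $D\phi\in\R^{M\times(d+2)}$ be the Jacobian of $\phi$. The normalized residual and the ordinary empirical NTK at step $k$ are
\begin{equation}\label{eq:rG}
r_k=\frac{\y-f^N_{\theta_k}(\x)}{\sqrt M}=\frac{\y}{\sqrt M}-\frac1\eps\avg{\phi(\theta_k^i)},
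\qquad
G_k=\avg{D\phi(\theta^i_k)\,D\phi(\theta^i_k)^\top}.
\end{equation}

\section{Convergence analysis of Newton's method by a one-step estimate}\label{sec:main}

After stating the assumptions in Section~\ref{sec:ass}, we write the Newton system neuron by neuron in Section~\ref{sec:evol}. Section~\ref{sec:limit} treats the limit recursion, Section~\ref{sec:finite} compares the finite NN with it, and Section~\ref{sec:joint} draws the consequences for the training error.

\subsection{Assumptions}\label{sec:ass}

The following two assumptions are in force throughout.

\begin{assumption}[NN]\label{ass:NN}
The activation $\sigma$ is non-constant and twice differentiable, with $|\sigma|\le C_\sigma$, $|\sigma'|\le C_{\sigma'}$ and $|\sigma''|\le C_{\sigma''}$. Under $\mu_0$, the weight $c$ is centered and independent of $(w,\eta)$, and $|c|\le\bar c$ for some $\bar c>0$. The law of $(w,\eta)$ gives positive mass to every non-empty open set.
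\end{assumption}

\begin{assumption}[Training data]\label{ass:data}
The inputs $x^m$ are pairwise distinct, $|x^m|\le C_x$ and $|y^m|\le C_y$.
\end{assumption}

Both are implied by \cite[Assumptions~1 and~2]{rss}, which also require the inputs to be pairwise non-collinear. As there, $\sigma''$ need not be continuous and $(w,\eta)$ need not have any moments.

\subsection{Evolution of the neurons in one training step}\label{sec:evol}

Fix $k$ and abbreviate
\[
r=r_k,\qquad s_i=D\phi(\theta_k^i),\qquad H_i=\nabla^2(r\cdot\phi)(\theta_k^i),
\]
where $r$ is held fixed in the differentiation. Since $L^N(\theta_k)=\frac12|r_k|^2$, the chain rule gives
\[
\nabla_{\theta^i}L^N(\theta_k)=-N^{-\beta}s_i^\top r,
\qquad
\nabla^2_{\theta^i\theta^j}L^N(\theta_k)=N^{-2\beta}s_i^\top s_j-\mathbf 1_{\{i=j\}}N^{-\beta}H_i .
\]
Hence $N^{2\beta-1}$ times the matrix in \eqref{eq:Newton} equals
\begin{equation}\label{eq:matrix}
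\operatorname{diag}(\gamma I-\eps H_i)_{i}+\tfrac1N\big(s_i^\top s_j\big)_{i,j},
\end{equation}
and $N^{2\beta-1}$ times the right-hand side has blocks $\eps s_i^\top r$. In terms of $v_i=z_k^i/\eps$, the Newton system therefore reads
\begin{equation}\label{eq:system}
\boxed{\;(\gamma I-\eps H_i)\,v_i=s_i^\top(r-p)\quad\text{for } i=1,\dots,N,\qquad\text{where } p=\avg{s_jv_j}.\;}
\end{equation}
To first order in $\eps$, the step changes the residual by $-\alpha p$.

\begin{remark}[Idea of the proof]
We need only a bound on $v_i$ and an approximation of $p$. Taking the inner product of \eqref{eq:system} with $v_i$ and averaging gives $p\cdot(r-p)\ge0$ for small $\eps$. Thus $|r-p|\le|r|$, and the $i$-th equation then bounds $v_i$. Multiplying \eqref{eq:system} by $s_i$ and averaging gives $\gamma p\approx G_k(r-p)$. Once $G_k$ is replaced by its limit, this equation defines the limit dynamics.
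\end{remark}

\subsection{Global convergence of the limit recursion}\label{sec:limit}

The limit NTK and the limit Newton NTK, denoted by $B_0^*$ and $\CB_0^*$ in \cite{rss}, are
\[
B=\int D\phi\,D\phi^\top d\mu_0,
\qquad
\CB=B(\gamma I+B)^{-1}.
\]
The limit recursion is
\begin{equation}\label{eq:limit}
f^*_{k+1}(\x)=f^*_k(\x)+\alpha\CB\big(\y-f_k^*(\x)\big),\qquad f_0^*(\x)=0 .
\end{equation}
Its normalized residual $r_k^*=(\y-f_k^*(\x))/\sqrt M$ satisfies $r^*_{k+1}=(I-\alpha\CB)r_k^*$. From now on the step size is any number in the range considered in \cite{rss},
\begin{equation}\label{eq:alpha}
0<\alpha<\frac2{\lambda_{\max}(\CB)+\lambda_{\min}(\CB)},
\qquad\text{and we set}\qquad
\kappa=\alpha\lambda_{\min}(\CB).
\end{equation}

\begin{theorem}[{Limit recursion; \cite[Theorem~4]{rss}}]\label{thm:limit}
We have $0<\kappa<1$ and $\|I-\alpha\CB\|=1-\kappa$. Consequently $|f_k^*(\x)-\y|\le(1-\kappa)^k|\y|$ for all $k\ge0$.
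\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\subsection{Convergence of the finite-width NN to the limit recursion}\label{sec:finite}

The main theorem is the following. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Infinite-width limit]\label{thm:main}
Let $K\in\mathbb N$ and $R>C_y$. There are constants $C_\gamma$ and $C$, depending only on $\alpha,\gamma,K,R,\bar c,C_x,C_\sigma,C_{\sigma'},C_{\sigma''}$, with the following property. If $\delta\in(0,1/2]$,
\begin{equation}\label{eq:width}
N^{2\beta-1}\ge\frac{\bar c^{\,2}C_\sigma^2}{(R-C_y)^2}\,\frac1\delta
\qquad\text{and}\qquad
\gamma\ge\frac{C_\gamma}{N^{1-\beta}},
\end{equation}
then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\max_{0\le k\le K}\big|f^N_{\theta_k}(\x)-f_k^*(\x)\big|
\le C\sqrt M\left(\frac1{\sqrt\delta\,N^{\beta-1/2}}+\frac1{N^{1-\beta}}\right).
\end{equation}
In particular, the left-hand side tends to zero in probability as $N\to\infty$.
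\end{theorem}

This contains \cite[Theorem~7 and Corollary~8]{rss}. Condition \eqref{eq:width} is the width condition of that paper, with $R$ in place of $C_{R,0}$. Since $\delta\le1$, the right-hand side of \eqref{eq:main} is at most the bound stated there,
\[
\frac{C\sqrt M}{\delta}\left(\frac1{N^{\beta-1/2}}+\frac1{N^{1-\beta}}+\frac{\log(2M)}{N^{1/2}}\right).
\]
In \cite{rss}, $C_\gamma$ and $C$ are built from generic constants, so what is asserted about them is their dependence on the parameters. Ours depend on no further parameters. In particular they are independent of $N$, $M$, $\delta$ and $\lambda_{\min}(\CB)$. Explicit values are given in \eqref{eq:constants}.

The theorem follows by iterating one deterministic lemma, proved in Appendix~\ref{app:step}. Define
\[
\xi=\|G_0-B\|,
\qquad
\rho_k=\max_i|\theta_k^i-\theta_0^i|,
\qquad
\Delta_k=\rho_k+\eps|r_k| .
\]

\begin{lemma}[One Newton step]\label{lem:step}
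There is $\Lambda\ge1$, depending only on $\alpha,\gamma,\bar c,C_x,C_\sigma,C_{\sigma'},C_{\sigma''}$, such that the following holds for every $k$ and every initialization with $\max_i|c_0^i|\le\bar c$. If $\Delta_k\le1/\Lambda$, then the matrix in \eqref{eq:Newton} is positive definite and
\begin{align}
\max_i|\theta^i_{k+1}-\theta_k^i|&\le\Lambda\eps|r_k|,\label{eq:move}\\
|r_{k+1}-(I-\alpha\CB)r_k|&\le\Lambda(\xi+\Delta_k)|r_k|.\label{eq:defect}
\end{align}
\end{lemma}

\subsection{Convergence of the finite-width NN to the labels}\label{sec:joint}

Theorems~\ref{thm:limit} and~\ref{thm:main} and the triangle inequality give the following statement, which contains \cite[Theorem~10]{rss}.

\begin{theorem}\label{thm:joint}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-2\delta$,
\[
\big|f^N_{\theta_K}(\x)-\y\big|
\le C\sqrt M\left(\frac1{\sqrt\delta\,N^{\beta-1/2}}+\frac1{N^{1-\beta}}\right)+\big(1-\alpha\lambda_{\min}(\CB)\big)^K|\y| .
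\]
\end{theorem}

In \cite[Corollary~11]{rss}, convergence to $\y$ is deduced for widths that grow sufficiently fast with $K$. Both bounds in Lemma~\ref{lem:step} are proportional to the residual, and this makes the growth condition unnecessary (Appendix~\ref{app:fixed}).

\begin{corollary}\label{cor:fixed}
Let $R>C_y$ and $\delta\in(0,1/2]$. For every sufficiently large $N$, with probability at least $1-2\delta$,
\[
\big|f^N_{\theta_k}(\x)-\y\big|\le\sqrt M\,R\,(1-\kappa/2)^k\qquad\text{for all }k\ge0 .
\]
In particular, $f^{N_K}_{\theta_K}(\x)\to\y$ in probability as $K\to\infty$, for any sequence $N_K\to\infty$.
\end{corollary}

\section{Conclusions and limitations}\label{sec:concl}

The neurons in the Newton system interact only through the vector $p$, and two averages of the system determine $p$ to the accuracy required. After that, the infinite-width limit is no harder to derive for Newton's method than for gradient descent.

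\paragraph{Limitations.}
The scope is that of \cite{rss}: one hidden layer, a bounded activation, full batches and a fixed $\gamma>0$. The constants in Theorem~\ref{thm:main} grow exponentially with $K$ and have not been optimized. The width required in Corollary~\ref{cor:fixed} does not depend on the number of steps, but it does depend on $\kappa$, and through it on the dataset.

\appendix

\section{Proofs of the results in Section~\ref{sec:main}}\label{app}

\subsection{Auxiliary estimates}

\paragraph{Bounds for one neuron.}
Let $U=\{(c,w,\eta):|c|\le\bar c+2\}$, a convex set, and let
\[
A=(\bar c+3)(1+C_x^2)\max\{C_\sigma,C_{\sigma'},C_{\sigma''}\}.
\]
With $\tilde x=(x^m,1)$, the function $c\,\sigma(w\cdot x^m+\eta)$ has gradient and Hessian
\[
\begin{pmatrix}\sigma\\ c\sigma'\tilde x\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&\sigma'\tilde x^\top\\ \sigma'\tilde x&c\sigma''\tilde x\tilde x^\top\end{pmatrix}.
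\]
Both have norm at most $A$ on $U$. Summing over $m$ and using $\sum_m|u_m|\le\sqrt M|u|$, we obtain on $U$
\begin{equation}\label{eq:A}
\|D\phi\|_F\le A,
\qquad
\|\nabla^2(u\cdot\phi)\|\le A|u|\quad\text{for all }u\in\R^M .
\end{equation}
The mean value inequality for $D\phi^\top u=\nabla(u\cdot\phi)$ then shows that $D\phi$ is $A$-Lipschitz on $U$ in operator norm. Also $\xi\le\|G_0\|+\|B\|\le2A^2$.

\paragraph{Bounds at initialization.}
The vector $r_0^*-r_0=N^{-\beta}\sum_i\phi(\theta_0^i)$ is a sum of independent centered terms, and $|\phi(\theta_0^i)|\le\bar cC_\sigma$. The matrix $G_0$ is an average of $N$ independent matrices with mean $B$ and Frobenius norm at most $A^2$. Since variances add,
\[
\E|r_0-r_0^*|^2\le\frac{\bar c^{\,2}C_\sigma^2}{N^{2\beta-1}},
\qquad
\E\,\xi^2\le\E\|G_0-B\|_F^2\le\frac{A^4}N .
\]
By Chebyshev's inequality, each of the two bounds
\begin{equation}\label{eq:event}
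|r_0-r_0^*|\le\frac{\bar cC_\sigma}{\sqrt\delta\,N^{\beta-1/2}},
\qquad
\xi\le\frac{A^2}{\sqrt{\delta N}}
\end{equation}
fails with probability at most $\delta$. As $|r_0^*|\le C_y$, the first bound and the first condition in \eqref{eq:width} imply $|r_0|\le R$.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
We first show that the positive semi-definite matrix $B$ is definite. Suppose that $u^\top Bu=\int|D\phi^\top u|^2d\mu_0=0$. The first component of $\sqrt M\,D\phi^\top u$ is
\[
g(w,\eta)=\sum_mu_m\,\sigma(w\cdot x^m+\eta).
\]
It vanishes almost surely, hence everywhere by continuity and Assumption~\ref{ass:NN}. Fix $n$. Choose $\omega\in\R^d$ with $a_m:=\omega\cdot(x^m-x^n)\ne0$ for all $m\ne n$, and $t\in\R$ with $\sigma'(t)\ne0$. Evaluate $\partial_\eta g=0$ at $(w,\eta)=(\tau\omega,\,t-\tau\,\omega\cdot x^n)$ and average over $\tau\in[0,T]$:
\[
u_n\sigma'(t)+\sum_{m\ne n}u_m\,\frac{\sigma(t+Ta_m)-\sigma(t)}{Ta_m}=0 .
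\]
Since $\sigma$ is bounded, letting $T\to\infty$ gives $u_n=0$. As $n$ was arbitrary, $B$ is positive definite.

The symmetric matrix $\CB$ has the eigenvalues $\lambda/(\gamma+\lambda)$, where $\lambda$ runs through those of $B$. Hence $\kappa>0$. The largest eigenvalue of $I-\alpha\CB$ is $1-\kappa$, and by \eqref{eq:alpha} the smallest is $1-\alpha\lambda_{\max}(\CB)>-(1-\kappa)$. Therefore $\kappa<1$ and $\|I-\alpha\CB\|=1-\kappa$. The last claim follows from $r_k^*=(I-\alpha\CB)^k\y/\sqrt M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
We use the notation of Section~\ref{sec:evol} and set
\[
b=\frac{2A}\gamma,
\qquad
\Lambda=1+(1+\alpha)b+\frac\alpha\gamma\big(1+2A^2+A^2b\big)+\frac12A\alpha^2b^2 .
\]

\textit{Step 1: Solvability.}
Since $\rho_k\le1$, all $\theta_k^i$ lie in $U$. By \eqref{eq:A}, $\|s_i\|\le A$ and $\eps\|H_i\|\le A\eps|r|\le A/b=\gamma/2$. Thus
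\begin{equation}\label{eq:coercive}
\gamma I-\eps H_i\succeq\tfrac\gamma2I\qquad\text{for all }i .
\end{equation}
The second summand in \eqref{eq:matrix} is a Gram matrix, so \eqref{eq:matrix} is positive definite and the Newton update satisfies \eqref{eq:system}.

\textit{Step 2: Averaging against $v_i$.}
Take the inner product of \eqref{eq:system} with $v_i$ and average over $i$. By \eqref{eq:coercive},
\[
0\le\avg{v_i\cdot(\gamma I-\eps H_i)v_i}=p\cdot(r-p).
\]
Expanding $|r|^2=|p+(r-p)|^2$ now gives $|r-p|\le|r|$. By \eqref{eq:system} and \eqref{eq:coercive},
\begin{equation}\label{eq:v}
|v_i|\le\tfrac2\gamma\|s_i\|\,|r-p|\le b|r|\qquad\text{for all }i .
\end{equation}
Hence $|\theta_{k+1}^i-\theta_k^i|=\alpha\eps|v_i|\le\Lambda\eps|r|\le1$. This proves \eqref{eq:move} and shows that all $\theta_{k+1}^i$ lie in $U$.

\textit{Step 3: Averaging against $s_i$.}
Multiply \eqref{eq:system} by $s_i$ and average over $i$ to get $\gamma p=G_k(r-p)+\eps\avg{s_iH_iv_i}$. Subtracting $B(r-p)$ from both sides gives
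\[
(\gamma I+B)(p-\CB r)=(G_k-B)(r-p)+\eps\avg{s_iH_iv_i}.
\]
Because $D\phi$ is bounded by $A$ and $A$-Lipschitz on $U$, we have $\|G_k-B\|\le\xi+2A^2\rho_k$. With $B\succeq0$ and Step~2, it follows that
\begin{equation}\label{eq:p}
|p-\CB r|\le\frac1\gamma\big(\xi+2A^2\rho_k+A^2b\,\eps|r|\big)|r| .
\end{equation}

\textit{Step 4: The new residual.}
By \eqref{eq:rG}, Taylor's formula on $U$ and \eqref{eq:v},
\[
|r_{k+1}-(r-\alpha p)|
=\frac1\eps\Big|\big\langle\phi(\theta_k^i+\alpha\eps v_i)-\phi(\theta_k^i)-\alpha\eps s_iv_i\big\rangle\Big|
\le\frac12A\alpha^2b^2\,\eps|r|^2 .
\]
Adding $\alpha$ times \eqref{eq:p} yields \eqref{eq:defect}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Set
\begin{equation}\label{eq:constants}
Q=2+(1+2A^2)\Lambda,\qquad
\bar R=Q^KR,\qquad
C_\gamma=\gamma\Lambda\bar R,\qquad
C=\bar cC_\sigma+K\Lambda\bar R\,(A^2+\bar R).
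\end{equation}
The second condition in \eqref{eq:width} then says that $\eps\bar R\le1/\Lambda$. Fix an initialization satisfying \eqref{eq:event}, which happens with probability at least $1-2\delta$. The rest of the proof is deterministic.

\textit{Step 1: The lemma applies up to step $K$.}
Suppose that $\Delta_k\le1/\Lambda$. Then \eqref{eq:move} gives $\rho_{k+1}\le\rho_k+\Lambda\eps|r_k|$. Since $\|I-\alpha\CB\|\le1$ and $\xi\le2A^2$, \eqref{eq:defect} gives $|r_{k+1}|\le(2+2A^2\Lambda)|r_k|$. Together these yield $\Delta_{k+1}\le Q\Delta_k$. As $\Delta_0=\eps|r_0|\le\eps R$, induction shows that
\[
\Delta_k\le\eps Q^kR\le\eps\bar R\le1/\Lambda,
\qquad\text{and so}\qquad|r_k|\le\bar R,
\qquad\text{for }0\le k\le K .
\]

\textit{Step 2: Summing the errors.}
Subtract $r_{k+1}^*=(I-\alpha\CB)r_k^*$ from $r_{k+1}$. By \eqref{eq:defect}, Step~1 and $\|I-\alpha\CB\|\le1$,
\[
|r_{k+1}-r_{k+1}^*|\le|r_k-r_k^*|+\Lambda(\xi+\eps\bar R)\bar R\qquad\text{for }0\le k<K .
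\]
Summing over $k$ and inserting \eqref{eq:event}, we find
\[
\max_{0\le k\le K}|r_k-r_k^*|
\le\frac{\bar cC_\sigma}{\sqrt\delta\,N^{\beta-1/2}}+K\Lambda\bar R\left(\frac{A^2}{\sqrt{\delta N}}+\frac{\bar R}{N^{1-\beta}}\right).
\]
This implies \eqref{eq:main}, because $\sqrt N\ge N^{\beta-1/2}$ and $|f^N_{\theta_k}(\x)-f_k^*(\x)|=\sqrt M\,|r_k-r_k^*|$.
\end{proof}

\begin{remark}[The a priori bounds of \cite{rss}]
Step~1 uses only the first bound in \eqref{eq:event}. Together with \eqref{eq:v}, it shows that with probability at least $1-\delta$ we have $|c_k^i|\le\bar c+1$, $|r_k|\le\bar R$ and $|z_k^i|\le2A\bar R/(\gamma N^{1-\beta})$ for all $i$ and all $k\le K$. This recovers \cite[Lemma~9]{rss}. Our vector $r-p$ is $\zeta_k^N/\sqrt M$ in the notation of that paper, where the inequality $|r-p|\le|r|$ is derived from the explicit solution formula.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

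\begin{proof}
Take $N$ so large that the first condition in \eqref{eq:width} holds and
\[
\frac{A^2}{\sqrt{\delta N}}+\eps R\Big(1+\frac{2\Lambda}\kappa\Big)\le\frac\kappa{2\Lambda}.
\]
On the event \eqref{eq:event}, we show by induction that
\[
|r_k|\le R(1-\kappa/2)^k
\qquad\text{and}\qquad
\rho_k\le\Lambda\eps R\sum_{j=0}^{k-1}(1-\kappa/2)^j .
\]
Both bounds hold for $k=0$. If they hold for $k$, then $\Delta_k\le\eps R(1+2\Lambda/\kappa)$, so $\Lambda(\xi+\Delta_k)\le\kappa/2\le1$ and Lemma~\ref{lem:step} applies. By \eqref{eq:defect} and Theorem~\ref{thm:limit}, $|r_{k+1}|\le(1-\kappa+\kappa/2)|r_k|$. By \eqref{eq:move}, $\rho_{k+1}\le\rho_k+\Lambda\eps|r_k|$. This completes the induction. Convergence in probability follows because $\delta$ is arbitrary.
\end{proof}

\end{document}
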